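\documentclass[final]{siamltex}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\usepackage{framed}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Lagrangian-based methods in convex optimization: optimal convergence rates for arbitrary penalty schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a convex problem with $m$ separable blocks and linear equality constraints can be solved from ADMM subproblems when the order of the blocks and the penalty parameters follow an arbitrary schedule. We attach an explicit integer $N_K$ to the first $K$ subproblems. For convex problems with a saddle point within given primal and dual distances, and for $N_K\ge1$, the best dimension-independent worst-case error of a deterministic method is of order $1/N_K$, up to a factor $O(m)$. A single prediction-correction method attains this order for every schedule. It uses the ratio of the two distances, but does not need the schedule in advance. In particular, the worst-case error tends to zero if and only if, for every block, the series $\sum\min\{\beta^{1/2},\beta^{-1/2}\}$ over its penalties diverges. If all blocks but one are strongly convex, or one block has a Lipschitz gradient and a constraint matrix of full row rank, we determine the value of $N_K$ needed for a given accuracy up to a factor $O(m^2)$ and a squared logarithm. Here we assume that the ratio of the distances lies between the two moduli, and that the penalties are at least the convexity modulus on strongly convex blocks and at most the smoothness modulus on the smooth block. For such penalties in cyclic order, the rate $O(1/K^2)$ survives growth (respectively, decay) at any power below two, while at any power above two the worst-case error does not tend to zero.
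\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{LAGRANGIAN-BASED METHODS}{ARBITRARY PENALTY SCHEDULES}

\section{Introduction}

The alternating direction method of multipliers (ADMM) \cite{GM,GlM} and its multi-block variants are standard tools for the separable problem
\begin{equation}\label{P}\tag{P}
\min\Big\{f(x)=\sum_{i=1}^m f_i(x_i):\ Ax:=\sum_{i=1}^mA_ix_i=b\Big\},
\end{equation}
where $m\ge2$, each $f_i:\R^{n_i}\to\R\cup\{+\infty\}$ is closed, proper and convex, $A_i\in\R^{l\times n_i}$ and $b\in\R^l$. These methods see $f_i$ only through subproblems of the form
\begin{equation}\label{S}\tag{S}
\min_{x_i}\Big\{f_i(x_i)-\mu^TA_ix_i+\frac{\beta}{2}\|A_ix_i-c\|^2\Big\},
\end{equation}
with a center $c$, a multiplier $\mu$ and a penalty $\beta>0$. Solving \eqref{S} once is a \emph{call}. A \emph{schedule} is a sequence $(i_k,\beta_k)_{k\ge1}$ that gives the block and the penalty of each call.

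With a constant penalty, ADMM has an $O(1/K)$ ergodic rate \cite{HY}. Zhang, Xia and Li \cite{ZXL} extended the prediction-correction framework of He and Yuan to dynamic parameters. They obtained $O(1/K^2)$ ergodic rates with penalties of order $k$ when one of two blocks is strongly convex, and with penalties of order $1/k$ when one of $m$ blocks has a Lipschitz gradient. Their results extend those of Xu \cite{Xu} and of Tian and Yuan \cite{TY}. Momentum leads to other growth laws: order $k$ for convex problems \cite{LL}, order $k^2$ for strongly convex problems \cite{TZ,ZXL2}, and a constant penalty when one block is smooth \cite{ZXL2}. In each case the schedule is designed together with the proof.

In computations the schedule is often dictated by other concerns. A penalty is frozen to keep a factorization, or it is moved by a heuristic, or a cheap block is solved much more often than an expensive one. The available guarantees restrict this freedom. They require summable changes of the penalty \cite{HYW}, or limits on its growth and decay \cite{TT}, or bounded parameters and bounded gaps between the activations of a block \cite{CE}. For quadratic problems, Zhang and White \cite{ZW} showed that Krylov acceleration removes much of the dependence on a constant penalty.

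Lower bounds for sums of functions \cite{WS} let the method choose its penalties, so they describe only the best schedule. The value of a \emph{given} schedule is understood for a single function. There G\"uler's method \cite{Gu} has error $O((\sum_k\beta_k^{-1/2})^{-2})$, and Jang, Das Gupta and Ryu \cite{JGR} proved a matching lower bound for prescribed steps. We determine the value of a given schedule for \eqref{P}. Here both large and small penalties carry little information, and the interleaving of the blocks matters.

{\bf Contributions.}
Fix a reference penalty $\eta$ and give a call with penalty $\beta$ the weight $\min\{\sqrt{\beta/\eta},\sqrt{\eta/\beta}\}$. Cut the schedule into epochs: the $n$-th epoch ends as soon as every block has received weight $\sqrt n-\sqrt{n-1}$ in it. Let $N_K(\eta)$ be the number of epochs completed by the first $K$ calls.

First, consider convex problems with a saddle point within primal distance $D_x$ and dual distance $D_\lambda$, and put $N=N_K(D_\lambda/D_x)$. The best worst-case error $\E_K^*$ of a deterministic method that follows the schedule, over all dimensions, satisfies
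\[
\frac{D_xD_\lambda}{600(N+1)}\le \E_K^*\le\frac{7mD_xD_\lambda}{N}
\]
(Theorem \ref{T:convex}). Nothing is assumed about the order of the blocks or about the penalties. The upper bound is attained by one prediction-correction method with $\eta=D_\lambda/D_x$, which learns the schedule one call at a time.

Second, for problems in which all blocks but one are strongly convex, or one block is smooth with a matrix of full row rank, the same index determines the attainable accuracy up to a squared logarithm and a factor $O(m^2)$ in $N_K$ (Theorem \ref{T:regular}). This uses a normalization of the moduli and, for the lower bound, the range condition \eqref{RC} on the penalties.

Third, in each of these three classes, under \eqref{RC}, we obtain a necessary and sufficient series condition for convergence (Corollary \ref{C:series}). For the cyclic order we find that the growth laws of \cite{ZXL} lie in the middle of a wide range of schedules that all permit $O(1/K^2)$ (Corollary \ref{C:cyclic}).

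Several ingredients come from earlier work. Trading momentum for a larger penalty goes back to \cite{Gu,LL}, and we apply it to $f_i$ or to its conjugate, depending on the call. Keeping an inner state across outer iterations is the idea of sliding \cite{Lan,LLZ}. Our outer step is Spingarn's decomposition method \cite{Sp}, also known as exchange ADMM \cite{Boyd}. The lower bound uses a chain and a resisting oracle, as in \cite{NY,WS,OX,JGR}. What is new is the index, a method that extracts the value of every call in any order, and a chain whose links are fitted to the individual calls.

{\bf Outline.}
Section 2 presents the prediction-correction framework. Section 3 proves the lower bound. Section 4 derives the optimal rates, and Section 5 concludes.

{\bf Notation.}
The norm is Euclidean, $t_+=\max\{t,0\}$ and $1/\infty=0$. We write $\sigma_{\min}$ for the smallest eigenvalue and $g_i(\xi)=f_i^*(A_i^T\xi)$, where $f_i^*$ is the conjugate of $f_i$. A saddle point is a pair $(x^*,\lambda^*)$ with $Ax^*=b$ and $A_i^T\lambda^*\in\partial f_i(x_i^*)$ for all $i$. We assume that every subproblem \eqref{S} has a solution. Starting vectors $u_1^0,\dots,u_m^0\in\R^l$ with $\sum_iu_i^0=b$ are part of the data, and $D_x,D_\lambda>0$ are fixed.

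\begin{definition}
Let $\sigma\ge0$ and $0<L\le\infty$. The class $\mathcal P(\sigma,L)$ consists of the problems \eqref{P}, in all dimensions, such that:
\begin{enumerate}
\item some saddle point satisfies $\sum_i\|A_ix_i^*-u_i^0\|^2\le D_x^2$ and $\|\lambda^*\|\le D_\lambda$;
\item $f_i-\frac\sigma2\|A_i\cdot\|^2$ is convex for every $i<m$;
\item if $L<\infty$, then $A_m$ has full row rank and $f_m$ has a Lipschitz gradient with constant $L\sigma_{\min}(A_mA_m^T)$.
\end{enumerate}
The error of a point $x$ is $\E(x)=f(x)-f(x^*)+2D_\lambda\|Ax-b\|$.
\end{definition}

Since $f(x)-f(x^*)\ge-D_\lambda\|Ax-b\|$, the error bounds both $|f(x)-f(x^*)|$ and $D_\lambda\|Ax-b\|$. The general convex class is $\mathcal P(0,\infty)$.

\begin{definition}
A method follows a schedule if it learns about $f$ only through calls, the $k$-th of which has block $i_k$ and penalty $\beta_k$. A call returns a solution of \eqref{S} and its $f_i$-value. The method knows the schedule and all other data, and chooses the centers, the multipliers and its output by arbitrary deterministic rules. The optimal error $\E_K^*(\sigma,L)$ is the infimum, over such methods with $K$ calls, of the supremum of $\E$ at the output over $\mathcal P(\sigma,L)$.
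\end{definition}

\section{A prediction-correction framework for arbitrary schedules}

\subsection{Weights and epochs}
For $\eta>0$ and $n\ge1$, put
\[
w_\eta(\beta)=\min\big\{\sqrt{\beta/\eta},\sqrt{\eta/\beta}\big\},\qquad \tau_n=\sqrt n-\sqrt{n-1}\ge\frac1{2\sqrt n}.
\]
The $n$-th epoch starts right after the $(n-1)$-th. It ends with the first call after which, for every block, the weights $w_\eta(\beta_k)$ of its calls in this epoch sum to at least $\tau_n$. Surplus weight is not carried over. As above, $N_K(\eta)$ counts the epochs completed by calls $1,\dots,K$. This number depends on the order as well as on the total weights. For example, $N_K(\eta)\le1$ if all calls of one block precede those of another.

\begin{lemma}\label{L:count}
{\rm(i)} If the calls of some block, other than its first $t\ge0$ calls, have total weight at most $S$, then $\sqrt{N_K(\eta)}\le\sqrt t+S$.

{\rm(ii)} If the calls form consecutive groups, in each of which every block receives weight at least $\tau$, then $N$ epochs are completed within $N+\sqrt N/\tau$ groups. This also holds if the first epoch starts before the first group.
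\end{lemma}
\begin{proof}
Every completed epoch contains a call of every block, so the first $t$ calls of a block lie in the first $t$ epochs. Epochs $t+1,\dots,N$ need weight $\sqrt N-\sqrt t$ from its other calls. This proves (i). If epoch $n$ starts no later than some group, it ends within $\lceil\tau_n/\tau\rceil$ groups from there. Summing over $n$ proves (ii).
\end{proof}

\subsection{The framework}
The global variables are $u_1,\dots,u_m$ and $\lambda$, which start at $u_1^0,\dots,u_m^0$ and some $\lambda^0$. They stay fixed during an epoch. Block $i$ keeps a clock $s_i$, averages $\bar x_i,\bar\xi_i$, anchors $\hat u_i,\hat\lambda_i$ and an accumulator $d_i$. Initially $\hat u_i=u_i^0$, $\hat\lambda_i=\lambda^0$, and the other block variables are zero.

Consider a call $(i,\beta)$ in epoch $n$. We drop the index $i$ from the variables, write $\bar y=A_i\bar x$, and mark updated values by $+$.

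\begin{framed}
\noindent{\bf[Prediction step.]} Set $s^+=\min\{s+w_\eta(\beta),\sqrt n\}$ and $r=(s^+)^2-s^2$. If $r=0$, ignore the call. Otherwise set $\theta=r/(s^+)^2$, $\pi=\max\{\theta,w_\eta(\beta)^2\}$, and
\begin{align*}
&\text{(a) if }\beta\ge\eta: &&\alpha=\pi\beta-\eta, &&c=(1-\pi)\bar y+\frac{\eta u+\alpha\hat u}{\beta},\quad \mu=\lambda;\\
&\text{(b) if }\beta<\eta: &&\alpha=\frac\pi\beta-\frac1\eta, &&\mu=(1-\pi)\bar\xi+\beta\Big(\frac\lambda\eta+\alpha\hat\lambda\Big),\quad c=u.
\end{align*}
Let $x$ solve \eqref{S}, and put $y=A_ix$ and $\xi=\mu-\beta(y-c)$.
\end{framed}

\begin{framed}
\noindent{\bf[Local correction step.]} In case (a), set
\begin{gather*}
\widetilde y=\bar y+\frac{y-\bar y}{\pi},\qquad\widetilde\xi=\xi,\qquad z=\widetilde y-u,\\
\bar x^+=\bar x+\frac\theta\pi(x-\bar x),\qquad \hat u^+=\hat u+\frac{r\alpha}{2\eta}(\widetilde y-\hat u),\qquad\hat\lambda^+=\hat\lambda.
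\end{gather*}
In case (b), set
\begin{gather*}
\widetilde y=y,\qquad\widetilde\xi=\bar\xi+\frac{\xi-\bar\xi}{\pi},\qquad z=\frac{\lambda-\widetilde\xi}{\eta},\\
\bar x^+=\bar x+\theta(x-\bar x),\qquad\hat u^+=\hat u,\qquad \hat\lambda^+=\hat\lambda+\frac{r\alpha\eta}{2}(\widetilde\xi-\hat\lambda).
\end{gather*}
In both cases, set $\bar\xi^+=\bar\xi+\theta(\widetilde\xi-\bar\xi)$ and $d^+=d+rz$.
\end{framed}

\begin{framed}
\noindent{\bf[Global correction step.]} When all clocks equal $\sqrt n$, epoch $n$ ends. With $\bar d=\frac1m\sum_id_i$, set
\[
u_i^+=u_i+d_i-\bar d\quad(i=1,\dots,m),\qquad\lambda^+=\lambda-\eta\bar d.
\]
Record the current averages as $\bar x^n$ and $\bar\xi^n$, and reset every $d_i$ to zero.
\end{framed}

The clocks reproduce the epochs of Section 2.1. In each epoch the numbers $r$ of each block sum to one, and $\sum_iu_i=b$ at all times. We have $0<\theta\le\pi\le1$ and $\alpha\ge0$. At the first call of a block, $\theta=\pi=1$, so $\bar x_i$ is always a convex combination of solutions of \eqref{S}. If the order is cyclic and all penalties equal $\eta$, then $\pi=1$ and $\alpha=0$, and the framework is exchange ADMM with uniform averaging.

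The first lemma shows that the artificial pair $(\widetilde y,\widetilde\xi)$ can replace $(y,\xi)$ in an ergodic analysis.

\begin{lemma}\label{L:average}
For a call with $r>0$, we have $\bar y^+=\bar y+\theta(\widetilde y-\bar y)$ and
\begin{equation}\label{average}
(s^+)^2\big[f_i(\bar x^+)+g_i(\bar\xi^+)\big]\le s^2\big[f_i(\bar x)+g_i(\bar\xi)\big]+r\,\widetilde\xi^T\widetilde y,
\end{equation}
where the first term on the right is zero if $s=0$.
\end{lemma}
\begin{proof}
The identity follows from the definitions. The optimality condition of \eqref{S} is $A_i^T\xi\in\partial f_i(x)$. Hence
\begin{equation}\label{fenchel}
f_i(x)+g_i(\xi)=\xi^Ty,\quad f_i(x)-f_i(\bar x)\le\xi^T(y-\bar y),\quad g_i(\xi)-g_i(\bar\xi)\le y^T(\xi-\bar\xi).
\end{equation}
If $s=0$, then $\theta=\pi=1$ and \eqref{average} is the first relation. If $s>0$, then $f_i(\bar x)$ and $g_i(\bar\xi)$ are finite by induction. In case (a), convexity and \eqref{fenchel} give
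\begin{align*}
f_i(\bar x^+)&\le(1-\theta)f_i(\bar x)+\theta f_i(x)+\theta\Big(\frac1\pi-1\Big)\big(f_i(x)-f_i(\bar x)\big)\\
&\le(1-\theta)f_i(\bar x)+\theta f_i(x)+\theta\xi^T(\widetilde y-y),
\end{align*}
and $g_i(\bar\xi^+)\le(1-\theta)g_i(\bar\xi)+\theta g_i(\xi)$. In case (b), $\bar\xi^+=\bar\xi+\frac\theta\pi(\xi-\bar\xi)$, and the same computation gives
\[
g_i(\bar\xi^+)\le(1-\theta)g_i(\bar\xi)+\theta g_i(\xi)+\theta y^T(\widetilde\xi-\xi),
\]
while $f_i(\bar x^+)\le(1-\theta)f_i(\bar x)+\theta f_i(x)$. In either case, add the two bounds, use the first relation in \eqref{fenchel}, and multiply by $(s^+)^2$.
\end{proof}

A call with penalty $\eta$ at $(u,\lambda)$ would produce a pair of the form $(u+z,\lambda-\eta z)$. The second lemma replaces the artificial pair by such a pair, at a cost that telescopes.

\begin{lemma}\label{L:anchor}
Let $y',\lambda'\in\R^l$ and $\varTheta=\eta\|\hat u-y'\|^2+\frac1\eta\|\hat\lambda-\lambda'\|^2$. For a call with $r>0$,
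\begin{equation}\label{anchor}
r(\widetilde\xi-\lambda')^T(\widetilde y-y')\le r(\lambda-\eta z-\lambda')^T(u+z-y')+\varTheta-\varTheta^+.
\end{equation}
\end{lemma}
\begin{proof}
We have $r\le2w_\eta(\beta)s^+$, so $r\theta\le4w_\eta(\beta)^2$.

In case (a), $\alpha=(\theta\beta-\eta)_+\le\theta\beta$, and therefore $r\alpha\le4\eta$. Substituting $y=\pi\widetilde y+(1-\pi)\bar y$ into $\xi=\lambda-\beta(y-c)$ gives
\[
\widetilde y=u+z,\qquad\widetilde\xi=\lambda-\eta z-\alpha(\widetilde y-\hat u).
\]
Thus \eqref{anchor} is equivalent to $\varTheta^+-\varTheta\le r\alpha(\widetilde y-\hat u)^T(\widetilde y-y')$. This holds because $r\alpha\le4\eta$ and
\[
\varTheta^+-\varTheta=r\alpha(\widetilde y-\hat u)^T(\hat u-y')+\frac{r^2\alpha^2}{4\eta}\|\widetilde y-\hat u\|^2.
\]

In case (b), $\alpha\le\theta/\beta$, and therefore $r\alpha\le4/\eta$. Substituting $\xi=\pi\widetilde\xi+(1-\pi)\bar\xi$ into $y=u-(\xi-\mu)/\beta$ gives
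\[
\widetilde\xi=\lambda-\eta z,\qquad\widetilde y=u+z-\alpha(\widetilde\xi-\hat\lambda).
\]
Now \eqref{anchor} is equivalent to $\varTheta^+-\varTheta\le r\alpha(\widetilde\xi-\hat\lambda)^T(\widetilde\xi-\lambda')$. This holds because $r\alpha\eta\le4$ and
\[
\varTheta^+-\varTheta=r\alpha(\widetilde\xi-\hat\lambda)^T(\hat\lambda-\lambda')+\frac{r^2\alpha^2\eta}{4}\|\widetilde\xi-\hat\lambda\|^2.
\]
\end{proof}

\begin{theorem}\label{T:main}
Let $\eta>0$, and let the schedule be arbitrary; it may depend on the iterates. Suppose that $N\ge1$ epochs have been completed. For every $x'$ with $Ax'=b$ and $f(x')<\infty$, and every $\lambda'\in\R^l$,
\begin{equation}\label{master}
\begin{aligned}
&f(\bar x^N)-f(x')-(\lambda')^T(A\bar x^N-b)+\sum_{i=1}^m\Gamma_i\\
&\qquad\le\frac{3}{2N}\Big(\eta\sum_{i=1}^m\|u_i^0-A_ix_i'\|^2+\frac m\eta\|\lambda^0-\lambda'\|^2\Big),
\end{aligned}
\end{equation}
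where $\Gamma_i=f_i(x_i')+g_i(\bar\xi_i^N)-(\bar\xi_i^N)^TA_ix_i'\ge0$.
\end{theorem}
\begin{proof}
Put $y_i'=A_ix_i'$, define $\varTheta_i$ as in Lemma \ref{L:anchor} with $y'=y_i'$, and let
\begin{align*}
\Psi_i&=s_i^2\big[f_i(\bar x_i)+g_i(\bar\xi_i)-(\lambda')^T\bar y_i-\bar\xi_i^Ty_i'+(\lambda')^Ty_i'\big],\\
\Phi&=\frac\eta2\sum_i\|u_i-y_i'\|^2+\frac m{2\eta}\|\lambda-\lambda'\|^2,
\end{align*}
with $\Psi_i=0$ when $s_i=0$. A call of block $i$ increases $s_i^2\bar y_i$ by $r\widetilde y$ and $s_i^2\bar\xi_i$ by $r\widetilde\xi$. By Lemma \ref{L:average}, it increases $\Psi_i$ by at most $r(\widetilde\xi-\lambda')^T(\widetilde y-y_i')$. By Lemma \ref{L:anchor}, it therefore increases $\Psi_i+\varTheta_i$ by at most $r\ell_i(z)$, where
\[
\ell_i(z)=(\lambda-\lambda'-\eta z)^T(u_i-y_i'+z).
\]
During an epoch, $\ell_i$ is a fixed concave function and the numbers $r$ of block $i$ sum to one. By Jensen's inequality, the epoch increases $\Psi_i+\varTheta_i$ by at most $\ell_i(d_i)$.

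Since $\sum_i(u_i-y_i')=0$, the global correction gives
\[
\Phi^+-\Phi=\eta\sum_id_i^T(u_i-y_i')-m\bar d^T(\lambda-\lambda')+\frac\eta2\sum_i\|d_i\|^2
=-\sum_i\ell_i(d_i)-\frac\eta2\sum_i\|d_i\|^2.
\]
Hence $\Phi+\sum_i(\Psi_i+\varTheta_i)$ does not increase from the end of one epoch to the end of the next. Its initial value is $N$ times the right side of \eqref{master}. After epoch $N$, we have $s_i^2=N$, so $\sum_i\Psi_i$ is $N$ times the left side. Finally, $\Phi$ and $\varTheta_i$ are nonnegative, and $\Gamma_i\ge0$ is the Fenchel--Young inequality.
\end{proof}

\section{A lower bound for every schedule}
For an accuracy $\eps>0$, define
\begin{equation}\label{scales}
X_\eps=\min\{D_x,\sqrt{\eps/\sigma}\},\quad Y_\eps=\min\{D_\lambda,\sqrt{\eps L}\},\quad \eta_\eps=\frac{Y_\eps}{X_\eps},\quad\kappa_\eps=\frac{X_\eps Y_\eps}{\eps},
\end{equation}
where $X_\eps=D_x$ if $\sigma=0$. We use the following condition, which is empty for the class $\mathcal P(0,\infty)$.

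\begin{framed}
\noindent{\bf[Range condition.]} For all $k$,
\begin{equation}\label{RC}\tag{RC}
\beta_k\ge\sigma\ \text{ if }i_k<m,\qquad\beta_k\le L\ \text{ if }i_k=m.
\end{equation}
\end{framed}

\begin{theorem}\label{T:lower}
Suppose that \eqref{RC} holds. If $N_K(\eta_\eps)+1\le\kappa_\eps/600$, then $\E_K^*(\sigma,L)\ge\eps$.
\end{theorem}

In the rest of this section we assume these hypotheses and drop the subscript $\eps$. We put $N=N_K(\eta)$, $\omega=3\eps$ and $\delta_*=\omega/(XY)=3/\kappa$. Note that
\begin{equation}\label{small}
\delta_*(N+1)\le\frac1{200},\qquad\sigma\le\frac{\eps}{X^2}=\frac\eta\kappa,\qquad\frac1L\le\frac\eps{Y^2}=\frac1{\eta\kappa}.
\end{equation}

\subsection{The hard instance}
The instance is a chain of links distributed over the blocks. At each moment, the first unexplored link belongs to a block that is currently short of weight.

\emph{Guards.} Split the calls $1,\dots,K$ into consecutive, possibly empty, intervals $I_1,\dots,I_{2N+2}$. Each has a block called its guard.
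\begin{itemize}
\item For $n\le N$, the interval $I_{2n-1}$ is epoch $n$ without its last call. Its guard is the block of that last call.
\item For $n\le N$, the interval $I_{2n}$ is the last call of epoch $n$. Its guard is any other block.
\item The interval $I_{2N+1}$ contains the remaining calls. Its guard is a block that receives weight less than $\tau_{N+1}$ in it.
\item The interval $I_{2N+2}$ is empty, and its guard is block $1$.
\end{itemize}
A call is \emph{critical} if it is a call of the guard of its interval. The critical calls in $I_{2n-1}$ have total weight less than $\tau_n$, and the even intervals contain none. So all critical calls together have weight less than $\sqrt{N+1}$.

\emph{Links.} Define $\hat\beta_k=\beta_k+\sigma$ if $i_k<m$, and $\hat\beta_k=(1/\beta_k+1/L)^{-1}$ if $i_k=m$. By \eqref{RC}, $w_\eta(\hat\beta_k)\le\sqrt2\,w_\eta(\beta_k)$. For each interval in turn, list
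\begin{itemize}
\item an opening link of length $\delta_*$;
\item two links of length $\sqrt{\delta_*}\,w_\eta(\hat\beta_k)$ for each of its critical calls $k$, in order;
\item a closing link of length $\delta_*$.
\end{itemize}
These links are owned by the guard of the interval. Number all links $1,\dots,M$, and let $\delta_j$ and $o_j$ be the length and the owner of link $j$. By \eqref{small},
\begin{equation}\label{length}
\Delta:=\sum_j\delta_j\le4\delta_*(N+1)+2\sqrt{2\delta_*(N+1)}\le0.22.
\end{equation}
Call $j<M$ a \emph{junction} if $o_{j+1}\ne o_j$. A junction is a closing link, so its length is $\delta_*$. The \emph{partner} of link $j$ is $o_{j+1}$ if $j$ is a junction, and is any fixed block other than $o_j$ otherwise.

\emph{Functions.} Take $l=2M+K+1$, $A_i=I_l$, $b=0$ and $u_i^0=0$. Let $a_1,a_1',\dots,a_M,a_M'$ be orthonormal vectors in $\R^l$, to be chosen later. Put
\[
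S_j(y)=\frac{a_j^Ty}{X\sqrt{\delta_j}},\qquad Z_j(y)=\frac{Y\sqrt{\delta_j}}{\omega}(a_j')^Ty.
\]
Define $B_1\equiv1$. For $j<M$, define $B_{j+1}=-S_j$ if $j$ is a junction, and $B_{j+1}=S_j$ otherwise. Let $V_i$ be spanned by the vectors $a_j,a_j'$ of the links owned by $i$ and the vectors $a_j$ of the links with partner $i$. Set
\begin{equation}\label{phi}
\varphi_i(y)=\omega\sum_{j:\,o_j=i}\Big[\big(B_j(y)-S_j(y)-Z_j(y)-\delta_j\big)_++\delta_jS_j(y)\Big]
\end{equation}
if $y\in V_i$ and $0\le S_j(y)\le1$ for all $j$ owned by $i$. Set $\varphi_i(y)=+\infty$ otherwise. Finally, let
\[
f_i=\varphi_i+\frac\sigma2\|\cdot\|^2\quad(i<m),\qquad f_m(x)=\min_y\Big\{\varphi_m(y)+\frac L2\|x-y\|^2\Big\},
\]
with $f_m=\varphi_m$ if $L=\infty$. For $\sigma=0$ and $L=\infty$ this is a linear program.

\begin{lemma}\label{L:instance}
For any choice of the orthonormal vectors, the instance belongs to $\mathcal P(\sigma,L)$, and every $x=(x_1,\dots,x_m)$ with $a_M^Tx_1=0$ satisfies $\E(x)>\eps$.
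\end{lemma}
\begin{proof}
Conditions 2 and 3 of the class hold by construction.

\emph{The optimal value.} For each $j$, give the owner the component $X\sqrt{\delta_j}\,a_j$ and the partner the opposite component. The resulting point is feasible. All terms $(\cdot)_+$ vanish there, and its squared norm is $2\Delta X^2$. Hence the optimal value is at most $\omega\Delta+\sigma\Delta X^2\le4\Delta\eps$.

\emph{The saddle point.} The problem is equivalent to a convex quadratic program that is feasible and bounded below, so it has a saddle point $(x^*,\lambda^*)$. Put $y_i^*=x_i^*$ for $i<m$ and $y_m^*=x_m^*-\lambda^*/L$. Then
\[
\lambda^*-\sigma y_i^*\in\partial\varphi_i(y_i^*)\ \ (i<m),\qquad\lambda^*\in\partial\varphi_m(y_m^*),\qquad\sum_iy_i^*=-\lambda^*/L.
\]
We may take $\lambda^*$ in the span of the $a_j,a_j'$. This is automatic if $L<\infty$, and otherwise the orthogonal component can be discarded.

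Along $a_j'$, the function of the owner is unconstrained and has slope at most $Y\sqrt{\delta_j}$ in absolute value. Along $a_j$, the function of the partner is unconstrained. Its slope is zero unless $j$ is a junction, where it is at most $\omega/(X\sqrt{\delta_*})=Y\sqrt{\delta_j}$ in absolute value. Writing $y^*=(y_1^*,\dots,y_m^*)$, we obtain
\[
\|\lambda^*\|\le\sqrt{2\Delta}\,Y+\sigma\|y^*\|.
\]
The $a_j$-component of the owner lies in $[0,X\sqrt{\delta_j}]$. The $a_j$-component of the partner and the $a_j'$-component of the owner are then fixed by $\sum_iy_i^*=-\lambda^*/L$, and all other components vanish. Thus
\[
\|y^*\|\le\sqrt{2\Delta}\,X+\|\lambda^*\|/L.
\]
By \eqref{small} and \eqref{length}, both $\|\lambda^*\|/Y$ and $\|y^*\|/X$ are at most $\sqrt{0.44}/(1-1/\kappa)<0.7$, because $\kappa\ge600$. So $\|\lambda^*\|\le D_\lambda$ and $\|x^*\|\le\|y^*\|+\|\lambda^*\|/L\le D_x$.

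\emph{The error.} Define
\[
\lambda^\circ=-Y\sum_j\sqrt{\delta_j}\,a_j'-Y\sum_{j\text{ junction}}\sqrt{\delta_j}\,a_j,\qquad\text{so that}\quad\|\lambda^\circ\|^2\le2\Delta Y^2.
\]
Let $\varphi_i(y_i)<\infty$ for all $i$, and put $\rho=\sum_iy_i$. Then $Z_j(y_{o_j})=Z_j(\rho)$. Moreover, $B_{j+1}(y_{o_{j+1}})-S_j(y_{o_j})$ equals $-S_j(\rho)$ at a junction and zero elsewhere. Using $t_+\ge t$ and $S_j\ge0$ in \eqref{phi}, and recalling that $o_M=1$, we get
\begin{equation}\label{certificate}
\sum_i\varphi_i(y_i)\ge\omega\big(1-\Delta-S_M(y_1)\big)+(\lambda^\circ)^T\rho.
\end{equation}
Now let $a_M^Tx_1=0$ and $f(x)<\infty$. Apply \eqref{certificate} with $y_i=x_i$ for $i<m$ and with the minimizer $y_m$ in the definition of $f_m(x_m)$, which is $x_m$ if $L=\infty$. This gives
\[
f(x)-(\lambda^\circ)^T\sum_ix_i\ge\omega(1-\Delta)-\frac{\|\lambda^\circ\|^2}{2L}\ge(3-4\Delta)\eps.
\]
Since $\|\lambda^\circ\|\le2D_\lambda$, we conclude that $\E(x)\ge(3-8\Delta)\eps>\eps$.
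\end{proof}

\subsection{What a call reveals}
Absorb the multiplier in \eqref{S} into the center $c$. If $i_k<m$, the answer to call $k$ is the minimizer $y$ of
\begin{equation}\label{prox}
\varphi_{i_k}(y)+\frac{\hat\beta_k}2\|y-\hat c\|^2,
\end{equation}
where $\hat c=\beta_kc/\hat\beta_k$. If $i_k=m$, take $\hat c=c$; the answer is then $(Ly+\beta_kc)/(L+\beta_k)$, which is read as $y$ when $L=\infty$. In both cases, the answer and its value are determined by $c$, $y$ and $\varphi_{i_k}(y)$.

Let $q_k$ be the second link of the last critical call before $k$ in the interval of $k$. If there is no such call, let $q_k$ be the opening link of that interval. Put $q_{K+1}=M-1$. Links $q_k$ and $q_k+1$ are both owned by the current guard. If $k$ is critical, its own links are $q_k+1$ and $q_k+2$. Let $q_k'=q_k+1$ if $k$ is critical, and $q_k'=q_k$ otherwise. Then $q_k'\le q_{k+1}$.

\begin{lemma}\label{L:chain}
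Suppose that $\hat c$ is orthogonal to $a_j,a_j'$ for all $j>q_k$. Then the minimizer $y$ of \eqref{prox} and the value $\varphi_{i_k}(y)$ are determined by $\hat c$ and the vectors $a_j,a_j'$ with $j\le q_k'$.
\end{lemma}
\begin{proof}
Write $q=q_k'$. Drop from \eqref{phi} the terms with $j>q$, but keep the domain. The dropped terms are nonnegative. The minimizer $y$ of the truncated problem has zero components beyond index $q$, and it depends only on $\hat c$ and the vectors with index at most $q$. It therefore suffices to show that the dropped terms vanish at $y$.

This is clear for $j\ge q+2$, where $B_j(y)=S_j(y)=Z_j(y)=0$. Link $q+1$ is owned by the guard, so it is present only if $k$ is critical. In that case links $q$ and $q+1$ have the same length $\delta=\sqrt{\delta_*}\,w_\eta(\hat\beta_k)$, and we must show that $S_q(y)\le\delta$.

Put $s=S_q(y)$, $t=Z_q(y)$ and $B=B_q(y)$. Link $q-1$ has the same owner, so $B=S_{q-1}(y)\le1$. The pair $(s,t)$ minimizes
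\[
\omega(B-s-t-\delta)_++\omega\delta s+\frac{\hat\beta_k}2\Big(\delta X^2s^2+\frac{\omega^2t^2}{\delta Y^2}\Big)
\]
over $[0,1]\times\R$. Suppose that $s>0$. The optimality conditions give a subgradient $v\in[0,1]$ of $(\cdot)_+$ at $B-s-t-\delta$ such that
\[
\omega v\ge\omega\delta+\hat\beta_k\delta X^2s,\qquad v=\frac{\hat\beta_k\omega t}{\delta Y^2}.
\]
If $\hat\beta_k\ge\eta$, then $\delta^2=\omega/(\hat\beta_kX^2)$, and the first relation gives $s\le\delta$. If $\hat\beta_k<\eta$, then $\delta^2=\hat\beta_k\omega/Y^2$, and the second relation reads $v=\delta t$. The first gives $v>\delta$, so $t>1$. But $v>0$ forces $B-s-t-\delta\ge0$, so $t<1$. Hence this case does not occur, and $s\le\delta$ always.
\end{proof}

{\em Proof of Theorem {\rm\ref{T:lower}}.}
Fix a method, and choose the vectors with index at most $q_1$ arbitrarily. When the method has produced its $k$-th center, choose the remaining vectors with index at most $q_{k+1}$. Take them orthogonal to all centers so far and to all vectors chosen earlier. Every vector with index above $q_k$ is chosen at this step or later, and so is orthogonal to the $k$-th center. By Lemma \ref{L:chain}, the answer can be given now and is correct for the final instance.

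When the method has produced its output $x$, choose $a_M,a_M'$ orthogonal to $x_1$, to all centers and to all earlier vectors. The dimension $l=2M+K+1$ allows all these choices. Lemma \ref{L:instance} gives $\E(x)>\eps$.
\endproof

\section{Optimal ergodic convergence rates}

\subsection{Convex problems}

\begin{theorem}\label{T:convex}
For any schedule and any $K\ge1$, let $N=N_K(D_\lambda/D_x)$. Then
\[
\frac{D_xD_\lambda}{600(N+1)}\le\E_K^*(0,\infty)\le\frac{7mD_xD_\lambda}{N},
\]
where the right side is infinite if $N=0$. The upper bound is attained by the output $\bar x^N$ of the framework of Section {\rm2.2} with $\eta=D_\lambda/D_x$ and $\lambda^0=0$.
\end{theorem}
\begin{proof}
Take $x'=x^*$ in \eqref{master} and maximize over $\|\lambda'\|\le2D_\lambda$. This gives
\[
\E(\bar x^N)\le\frac{3(1+4m)}{2N}D_xD_\lambda\le\frac{7mD_xD_\lambda}N.
\]
For the lower bound, apply Theorem \ref{T:lower} with $\eps=D_xD_\lambda/(600(N+1))$. Here $X_\eps=D_x$ and $Y_\eps=D_\lambda$.
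\end{proof}

\begin{rem}
Let the order be cyclic and the penalty a constant $\beta$, and put $w=w_\eta(\beta)$ with $\eta=D_\lambda/D_x$. After $T\ge2/w$ sweeps, Lemma {\rm\ref{L:count}} shows that $N$ is of order $\min\{T,w^2T^2\}$. Up to a factor $O(m)$, the optimal error is therefore
\[
\frac{D_xD_\lambda}{T}+\frac{\beta D_x^2+D_\lambda^2/\beta}{T^2}.
\]
In the usual ergodic bound for ADMM, the numerator of the second term is divided only by $T$.
\end{rem}

\subsection{Strongly convex or gradient Lipschitz continuous blocks}
We restart the framework in the usual way. Choose $\eps_0>0$ with $\eps_0\ge\max\{\sigma D_x^2,D_\lambda^2/L\}$ and put $\eps_j=4^{-j}\eps_0$. Let $X_j,Y_j,\eta_j,\kappa_j$ be the quantities \eqref{scales} at $\eps_j$. In particular, $X_0=D_x$ and $Y_0=D_\lambda$.

\begin{framed}
\noindent{\bf[Stage $j=0,1,\dots$]} Run the framework afresh on the next calls of the schedule, with $\eta=\eta_j$, until $M_j=\lceil56m^2\kappa_j\rceil$ epochs are completed.

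If $X_j=D_x$, start from the original $u^0$. Otherwise start from $u_i=A_i\bar x_i$ for $i<m$ and $u_m=b-\sum_{i<m}u_i$. If $Y_j=D_\lambda$, start from $\lambda=0$. Otherwise start from $\lambda=\bar\xi_m$. Here $\bar x,\bar\xi$ are the final averages of stage $j-1$.

Output the final average $\bar x$ of stage $j$. If $Y_j<D_\lambda$, first add to its last block the vector $-A_m^T(A_mA_m^T)^{-1}(A\bar x-b)$.
\end{framed}

\begin{lemma}\label{L:stage}
On $\mathcal P(\sigma,L)$, the output of stage $j$ has error at most $\eps_j$.
\end{lemma}
\begin{proof}
We show by induction that stage $j$ starts within distance $X_j$ of $(A_ix_i^*)_i$ and within distance $Y_j$ of $\lambda^*$. This holds for $j=0$. Assume it for $j$, and put
\[
\rho=A\bar x-b,\qquad G=f(\bar x)-f(x^*)-(\lambda^*)^T\rho\ge0.
\]
Take $x'=x^*$ in \eqref{master} and maximize over $\|\lambda'-\lambda^*\|\le Y_j$. This gives
\begin{equation}\label{stage}
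G+Y_j\|\rho\|+\Gamma_m\le\frac{7mX_jY_j}{M_j}\le\frac{\eps_j}{8m}.
\end{equation}
If $\sigma>0$, then $G\ge\frac\sigma2\sum_{i<m}\|A_i(\bar x_i-x_i^*)\|^2$. So the new vector $u$ has squared distance at most $2mG/\sigma\le\eps_{j+1}/\sigma$. If $L<\infty$, put $L_m=L\sigma_{\min}(A_mA_m^T)$. Then $f_m^*$ is $1/L_m$-strongly convex, so
\[
\Gamma_m\ge\frac{\|A_m^T(\bar\xi_m-\lambda^*)\|^2}{2L_m}\ge\frac{\|\bar\xi_m-\lambda^*\|^2}{2L}.
\]
Hence $\|\bar\xi_m-\lambda^*\|^2\le L\eps_{j+1}$. This completes the induction.

If $Y_j=D_\lambda$, then $\E(\bar x)\le7mX_jY_j/M_j\le\eps_j$, as in Theorem \ref{T:convex}. Otherwise $Y_j^2=L\eps_j$, and the output is feasible. Let $v$ be the vector added to $\bar x_m$, so that $L_m\|v\|^2\le L\|\rho\|^2$. The function
\[
h(x_m)=f_m(x_m)-f_m(x_m^*)-(\lambda^*)^TA_m(x_m-x_m^*)
\]
is nonnegative and has an $L_m$-Lipschitz gradient. Thus $\|\nabla h\|^2\le2L_mh$, and $h(\bar x_m+v)\le2h(\bar x_m)+L_m\|v\|^2$. Since $G$ is the sum of $h(\bar x_m)$ and the analogous nonnegative terms of the other blocks, the error of the output is at most $2G+L\|\rho\|^2$. By \eqref{stage}, this is at most $\eps_j$.
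\end{proof}

\begin{theorem}\label{T:regular}
Let $\sigma\le D_\lambda/D_x\le L$ and $0<\eps\le D_xD_\lambda$. Let $J\ge0$ be the least integer with $4^J\eps\ge\max\{\sigma D_x^2,D_\lambda^2/L\}$. For any schedule:
\begin{enumerate}
\item if $N_K(\eta_\eps)\ge513m^2(J+1)^2\kappa_\eps$, then $\E_K^*(\sigma,L)\le\eps$;
\item if $N_K(\eta_\eps)+1\le\kappa_\eps/600$ and \eqref{RC} holds, then $\E_K^*(\sigma,L)\ge\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 2 is Theorem \ref{T:lower}. For part 1, take $\eps_0=4^J\eps$. By Lemma \ref{L:stage}, it suffices to show that stages $0,\dots,J$ end within $K$ calls.

We have $\eps_j\le4D_xD_\lambda$, and with $\sigma\le D_\lambda/D_x\le L$ this gives $\kappa_j\ge1/4$. So $M_j\le57m^2\kappa_j$. The ratios $X_j/X_\eps$ and $Y_j/Y_\eps$ lie in $[1,2^{J-j}]$. With $R_j=\max\{\eta_j/\eta_\eps,\eta_\eps/\eta_j\}$, it follows that
\[
\kappa_jR_j=4^{j-J}\kappa_\eps\max\{X_j/X_\eps,\,Y_j/Y_\eps\}^2\le\kappa_\eps.
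\]
Hence $M_j\le M_jR_j\le Q:=57m^2\kappa_\eps$.

Let $N=N_K(\eta_\eps)$, and use the $N$ epochs of the reference penalty $\eta_\eps$ as groups. Since $w_{\eta_j}\ge w_{\eta_\eps}/\sqrt{R_j}$, each group gives every block an $\eta_j$-weight of at least $1/(2\sqrt{NR_j})$. By Lemma \ref{L:count}(ii), stage $j$ needs at most $Q+2\sqrt{QN}$ groups. Finally, $(J+1)(Q+2\sqrt{QN})\le N$ when $N\ge9(J+1)^2Q$.
\end{proof}

\subsection{Which schedules permit convergence and acceleration}

\begin{corollary}\label{C:series}
Let $\sigma=0$ or $L=\infty$, and let an infinite schedule satisfy \eqref{RC}. Then $\E_K^*(\sigma,L)\to0$ if and only if
\begin{equation}\label{series}
\sum_{k:\,i_k=i}\min\big\{\beta_k^{1/2},\beta_k^{-1/2}\big\}=\infty\qquad\text{for every }i=1,\dots,m.
\end{equation}
Under \eqref{series} alone, the framework with any $\eta>0$ and any start gives $f(\bar x^N)\to f(x^*)$ and $A\bar x^N\to b$ on every problem with a saddle point.
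\end{corollary}
\begin{proof}
For fixed $\eta$, the weights $w_\eta$ and $w_1$ differ by a bounded factor. Under \eqref{series}, every epoch therefore ends, and $N_K(\eta)\to\infty$. Theorem \ref{T:main} gives sufficiency and the last statement.

Conversely, suppose that the series of block $i$ converges. Let $C^2=\max\{\sigma,L^{-1},D_x^{-2},D_\lambda^{-2}\}$. For $\eps\le1$, both $\eta_\eps=\kappa_\eps\eps/X_\eps^2$ and $1/\eta_\eps=\kappa_\eps\eps/Y_\eps^2$ are at most $C^2\kappa_\eps$. Hence $w_{\eta_\eps}\le C\sqrt{\kappa_\eps}\,w_1$. Choose $t$ such that the tail $S$ of the series after $t$ terms satisfies $C^2S^2\le1/2400$. By Lemma \ref{L:count}(i),
\[
N_K(\eta_\eps)\le2t+\kappa_\eps/1200\qquad\text{for all }K.
\]
Since $\sigma=0$ or $L=\infty$, we have $\kappa_\eps\to\infty$ as $\eps\to0$. So Theorem \ref{T:lower} applies with one $\eps>0$ for all $K$.
\end{proof}

\begin{corollary}\label{C:cyclic}
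Let the blocks be called in cyclic order, and let $K=mT$, $\beta>0$ and $0\le p<2$. The following hold as $T\to\infty$, with constants independent of $T$.
\begin{enumerate}
\item If block $i$ has penalty $\beta t^{p_i}$ in sweep $t$ and $\max_i|p_i|=p$, then $\E_K^*(0,\infty)=\Theta(T^{-\min\{1,2-p\}})$.
\item If $\sigma>0$ and all penalties of sweep $t$ lie in $[\sigma,\beta t^p]$, then $\E_K^*(\sigma,\infty)=\Theta(T^{-2})$.
\item If $L<\infty$ and all penalties of sweep $t$ lie in $[\beta t^{-p},L]$, then $\E_K^*(0,L)=\Theta(T^{-2})$.
\end{enumerate}
For $p>2$, the penalties $\sigma t^p$ in case {\rm2} and $Lt^{-p}$ in case {\rm3} give an optimal error that does not tend to zero.
\end{corollary}
\begin{proof}
In the cyclic order, $N_K(\eta)\le T$ for every $\eta$. In case 1, some block has total weight $O(T^{1-p/2})$, and each of the first $T$ sweeps gives every block weight $\Omega(T^{-p/2})$. By Lemma \ref{L:count}, $N_K(D_\lambda/D_x)=\Theta(\min\{T,T^{2-p}\})$, and Theorem \ref{T:convex} applies.

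In cases 2 and 3, $\kappa_\eps$ is a constant multiple of $\eps^{-1/2}$ for small $\eps$. The lower bound follows from Theorem \ref{T:lower} with $\kappa_\eps=600(T+1)$.

For the upper bound, run the stages of Section 4.2. Then $M_j=\Theta(2^j)$, and $\eta_j$ is of order $2^j$ in case 2 and $2^{-j}$ in case 3. Stage $j$ ends in some sweep $T_j$, because \eqref{series} holds. In both cases, every sweep up to $T_j$ gives every block an $\eta_j$-weight
\[
\Omega\big(\min\{2^{-j/2},\,2^{j/2}T_j^{-p/2}\}\big).
\]
Lemma \ref{L:count}(ii) gives $T_j-T_{j-1}\le C(2^j+T_j^{p/2})$ with $C$ independent of $j$. Since $p<2$, we have $CT_j^{p/2}\le T_j/4+C'$ for a constant $C'$. So $T_j\le\frac43T_{j-1}+O(2^j)$, and $T_j=O(2^j)$. By Lemma \ref{L:stage}, the error after sweep $T_j$ is $O(4^{-j})$.

The last statement follows from Corollary \ref{C:series}.
\end{proof}

\begin{rem}
The growth laws used in {\rm\cite{ZXL}} correspond to $p=1$ in cases {\rm2} and {\rm3}. With the corrections of Section {\rm2} and restarts, the penalties need not be monotone, need not change slowly, and need not agree across the blocks.
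\end{rem}

\section{Conclusions}
For convex problems, the integer $N_K$ determines what a deterministic method can achieve from a given schedule of ADMM subproblems in unrestricted dimension, up to a factor $O(m)$. One prediction-correction method, given the ratio $D_\lambda/D_x$, achieves this for all schedules. For strongly convex or smooth blocks the characterization is less complete. For general schedules it leaves a squared logarithm, and its lower bound needs the range condition \eqref{RC}. Removing these two restrictions, finding the exact dependence on $m$, and treating randomized methods remain open.

\begin{thebibliography}{99}

\bibitem{Boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, \emph{Distributed optimization and statistical learning via the alternating direction method of multipliers}, Found. Trends Mach. Learn., 3 (2011), pp.~1--122.

\bibitem{CE} P.~L. Combettes and J.~Eckstein, \emph{Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions}, Math. Program., 168 (2018), pp.~645--672.

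\bibitem{GM} D.~Gabay and B.~Mercier, \emph{A dual algorithm for the solution of nonlinear variational problems via finite element approximation}, Comput. Math. Appl., 2 (1976), pp.~17--40.

\bibitem{GlM} R.~Glowinski and A.~Marrocco, \emph{Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires}, RAIRO Anal. Num\'er., 9 (1975), pp.~41--76.

\bibitem{Gu} O.~G\"uler, \emph{New proximal point algorithms for convex minimization}, SIAM J. Optim., 2 (1992), pp.~649--664.

\bibitem{HYW} B.~He, H.~Yang, and S.~Wang, \emph{Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities}, J. Optim. Theory Appl., 106 (2000), pp.~337--356.

\bibitem{HY} B.~He and X.~Yuan, \emph{On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method}, SIAM J. Numer. Anal., 50 (2012), pp.~700--709.

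\bibitem{JGR} U.~Jang, S.~Das Gupta, and E.~K. Ryu, \emph{Computer-assisted design of accelerated composite optimization methods: OptISTA}, arXiv:2305.15704, 2023.

\bibitem{Lan} G.~Lan, \emph{Gradient sliding for composite optimization}, Math. Program., 159 (2016), pp.~201--235.

\bibitem{LLZ} G.~Lan, S.~Lee, and Y.~Zhou, \emph{Communication-efficient algorithms for decentralized and stochastic optimization}, Math. Program., 180 (2020), pp.~237--284.

\bibitem{LL} H.~Li and Z.~Lin, \emph{Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis}, J. Sci. Comput., 79 (2019), pp.~671--699.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, New York, 1983.

\bibitem{OX} Y.~Ouyang and Y.~Xu, \emph{Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems}, Math. Program., 185 (2021), pp.~1--35.

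\bibitem{Sp} J.~E. Spingarn, \emph{Applications of the method of partial inverses to convex programming: decomposition}, Math. Program., 32 (1985), pp.~199--223.

\bibitem{TT} T.~Tang and K.-C. Toh, \emph{Self-adaptive ADMM for semi-strongly convex problems}, arXiv:2310.00376, 2023.

\bibitem{TY} W.~Tian and X.~Yuan, \emph{An alternating direction method of multipliers with a worst-case $O(1/n^2)$ convergence rate}, Math. Comp., 88 (2019), pp.~1685--1713.

\bibitem{TZ} Q.~Tran-Dinh and Y.~Zhu, \emph{Augmented Lagrangian-based decomposition methods with non-ergodic optimal rates}, arXiv:1806.05280, 2018.

\bibitem{WS} B.~Woodworth and N.~Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, in Advances in Neural Information Processing Systems 29, 2016.

\bibitem{Xu} Y.~Xu, \emph{Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming}, SIAM J. Optim., 27 (2017), pp.~1459--1484.

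\bibitem{ZW} R.~Y. Zhang and J.~K. White, \emph{Parameter insensitivity in ADMM-preconditioned solution of saddle-point problems}, arXiv:1602.02135, 2016.

\bibitem{ZXL} T.~Zhang, Y.~Xia, and S.~Li, \emph{Lagrangian-based methods in convex optimization: prediction-correction frameworks with ergodic convergence rates}, arXiv preprint, 2022.

\bibitem{ZXL2} T.~Zhang, Y.~Xia, and S.~Li, \emph{Lagrangian-based methods in convex optimization: prediction-correction frameworks with non-ergodic convergence rates}, arXiv:2304.02459, 2023.

\end{thebibliography}

\end{document}
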